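\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\title{A sharp temperature threshold for training axial attention\\ on single location regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axial attention is a common component of Time Series Foundation Models (TSFMs). Pantea and Dieuleveut recently proved that Projected Gradient Descent (PGD) trains a simplified axial layer to solve Single Location Regression. Their theorem requires small inverse temperatures, and an initialization on a submanifold defined by the unknown parameters. We replace the first requirement by a necessary and sufficient condition. Under the same condition, we prove that the penalized PGD used in their experiments converges from almost every initialization, with penalty weights that do not depend on the dimension, the grid size or the temperatures. When the informative token has variance at least one, recovery holds at every signal strength if and only if the column and row inverse temperatures satisfy $\lambda_c\ge\sqrt2\,\lambda_r$, however large they are. Below this ratio, we determine the asymptotics of the critical signal strength, including the constant. As a consequence, a single pair of temperatures gives both exact recovery and asymptotic Bayes optimality.
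\end{abstract}

\section{Introduction}

A multivariate time series is naturally tokenized as a grid, with one row per channel and one column per time patch. Axial attention \cite{ho,crossformer} processes the rows and the columns of this grid in turn. It is much cheaper than attention over all tokens, and several TSFMs are built on it.

Single Location Regression (SLR) was introduced by Marion et al.\ \cite{marion} to test whether an attention layer can learn to find one informative token. They proved that PGD recovers the oracle parameters of a single-axis layer at any temperature, when it is initialized generically on an invariant manifold $\cM$. Later work on single-axis models compares activation functions \cite{duranthon} and studies the specialization of heads \cite{sagitova}. The closest work to ours is that of Pantea and Dieuleveut \cite{pd}, who carried the analysis over to axial attention. Their main theorem gives recovery from a generic point of $\cM$ when the two inverse temperatures have a fixed ratio and lie below an unspecified threshold.

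This leaves two gaps. First, the temperatures covered by the theorem are not shown to be those at which the layer predicts well, so \cite{pd} resets them after training. Second, one cannot initialize on $\cM$ without information on the oracle parameters. A penalty is proposed in \cite{pd} to handle other initializations, as in \cite{clustering} for clustering, but it is only studied numerically. We therefore ask: \textit{for exactly which temperatures does axial attention learn the task, and can it do so from an uninformed initialization?} Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:stat}, we introduce the \emph{critical shift} $\ell^*$, the first signal strength at which the oracle risk has zero derivative. We show that it undergoes a transition at the temperature ratio $\sqrt2$, and we compute its asymptotics below that ratio (Theorem~\ref{thm:shift}).
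\item In Section~\ref{sec:conv}, we prove that PGD succeeds if and only if the signal strength is at most $\ell^*$. This holds both for the original algorithm on $\cM$ and for the penalized algorithm on the whole parameter space (Theorem~\ref{thm:main}).
\item In Section~\ref{sec:pen}, we check that convergence from almost every initialization is false without the penalty.
\end{itemize}

The model, the algorithm and the penalty are taken from \cite{pd}, whose experiments also point to the temperature ratio as a relevant quantity. The five alignments and the manifold $\cM$ go back to \cite{marion}. To pass from critical points to trajectories we use standard results \cite{absil,lee}. The new ingredients are a pointwise inequality that yields the ratio $\sqrt2$, and a classification of the second-order critical points of the full five-dimensional landscape that is uniform in the temperatures.

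\section{SLR model and axial attention predictor}

\paragraph{Single location regression model.}
Let $k^*,v^*\in\mathbb S^{d-1}$ be orthogonal, let $\ell,\gamma>0$, and let $(I_0,J_0)$ be a random position in $[M]\times[N]$. Given this position, the tokens $X_{ij}$ are independent, $X_{I_0J_0}\sim\mathcal N(\ell k^*,\gamma^2I_d)$, and the other tokens are $\mathcal N(0,I_d)$. The target is
\[
Y=X_{I_0J_0}^Tv^*+\xi,
\]
with independent noise $\xi\sim\mathcal N(0,\epsilon^2)$. We assume $d\ge4$ throughout.

\paragraph{The predictor and its risks.}
For $(k,v)\in\Omega:=(\mathbb S^{d-1})^2$ and inverse temperatures $\lambda_r,\lambda_c>0$, the predictor of \cite{pd} is
\[
T=\sum_{i=1}^M\erf\big(\lambda_c\,k^TX_i^{(1/2)}\big)\,v^TX_i^{(1/2)},
\qquad X_i^{(1/2)}=\sum_{j=1}^N\erf(\lambda_rX_{ij}^Tk)\,X_{ij}.
\]
We write $\tau=\lambda_c/\lambda_r$. The risk and the penalized risk are
\[
\cR(k,v)=\E(Y-T)^2,\qquad
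\bar\cR(k,v)=\cR(k,v)+\mu_1(k^Tv)^2+\mu_2\,\E\Big(v^T\sum_{i,j}X_{ij}\Big)^2 .
\]
Both are invariant under $(k,v)\mapsto(-k,-v)$, and the penalty uses no knowledge of $k^*$ or $v^*$.

\section{Statistical analysis}\label{sec:stat}

The results of this section are proved in Appendix~\ref{app:stat}.

\subsection{A formula for the risk}

We use the alignments
\[
\kappa=k^Tk^*,\quad\nu=v^Tv^*,\quad\theta=v^Tk^*,\quad\eta=k^Tv^*,\quad\rho=k^Tv,
\qquad m=\ell\kappa,\quad s=\ell\theta .
\]
Let $G$ and $(Z_{ij})_{(i,j)\ne(1,1)}$ be independent standard normal variables, and let $Z_{11}=m+\gamma G$. We write $\sum'$ for a sum over $(i,j)\neq(1,1)$ and $\partial_z$ for the derivative in $Z_{11}$. Define
\begin{gather*}
V_i=\erf\Big(\lambda_c\sum_jZ_{ij}\erf(\lambda_rZ_{ij})\Big),\qquad w_{ij}=V_i\erf(\lambda_rZ_{ij}),\qquad V=V_1,\qquad U=w_{11},\\
P=\sum_{j\ge2}Z_{1j}\erf(\lambda_rZ_{1j}),\qquad Q=\sum_{j\ge2}\erf^2(\lambda_rZ_{1j}),\qquad
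\Sigma={\sum}'w_{ij}Z_{ij},\qquad B=\gamma GU+\Sigma,
\end{gather*}
and the following functions of $m\in\R$:
\[
u=\E U,\qquad S=\gamma^2\E U^2+\E{\sum}'w_{ij}^2,\qquad p=\gamma^2u''+\E[P\,\partial_zV].
\]

\begin{lemma}\label{lem:risk}
On $\Omega$,
\begin{equation}\label{eq:risk}
\cR=\epsilon^2+\gamma^2+S+K_0-2\gamma^2(\nu u+\eta\beta),
\end{equation}
where $K_0=\E(sU+\rho B)^2-\rho^2S$ and $\beta=su'+\rho p$. Up to an additive constant, $\bar\cR$ is given by the same formula with $K=K_0+\mu_1\rho^2+\mu_2s^2$ in place of $K_0$.
\end{lemma}

\subsection{The critical shift}

By Lemma~\ref{lem:risk}, the oracle risk is $\cR(k^*,v^*)=\cE(\ell)$, where
\begin{equation}\label{eq:E}
\cE(m)=\epsilon^2+\gamma^2+S(m)-2\gamma^2u(m)=\mathrm{const}+\E\big[\gamma^2(1-U)^2+V^2Q\big].
\end{equation}
The function $S$ is even, $u$ is odd and $u'>0$, so $\cE'(0)<0$. We define the \emph{critical shift}
\[
\ell^*=\inf\{m>0:\ \cE'(m)=0\}\in(0,\infty].
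\]
It depends only on $\lambda_r,\lambda_c,\gamma$ and $N$. For $N=1$ we have $Q=0$ and $\ell^*=\infty$.

\begin{theorem}\label{thm:shift}
Let $N\ge2$.
\begin{enumerate}
\item[(i)] If $\tau\ge\sqrt2\max(1,\gamma^{-4})$, then $\ell^*=\infty$ for every $\lambda_r>0$.
\item[(ii)] If $\tau<\sqrt2$, then for every $\lambda_r>0$ we have $\cE'(m)>0$ for all large $m$. In particular $\ell^*<\infty$.
\item[(iii)] Fix $\gamma$ and $\tau$, and let $q=N\lambda_r^2\to0$, where $N$ may vary. If $\tau>\sqrt2$, then eventually $\ell^*=\infty$. If $\tau=\sqrt2$, then $\lambda_r\ell^*\to\infty$. If $\tau<\sqrt2$, then
\begin{equation}\label{eq:asym}
\ell^*\sim\frac1{\lambda_r}\sqrt{\frac{\log(1/q)}{\min(\tau^2,\,2-\tau^2)}}.
\end{equation}
\end{enumerate}
\end{theorem}

The value $\sqrt2$ has an informal explanation. Put $x=\lambda_rm$. As $x$ grows, the bias $(1-U)^2$ in \eqref{eq:E} decreases at a rate of order $(e^{-x^2}+e^{-\tau^2x^2})^2$. Meanwhile the column gate $V$ opens and admits more noise from the informative row, so $V^2Q$ increases at a rate of order $qe^{-\tau^2x^2}$. The second effect is exponentially larger than the first precisely when $\tau^2<2$.

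\section{Gradient descent dynamics}

\subsection{Convergence of gradient descent}\label{sec:conv}

PGD on an objective $f$, with step size $\alpha>0$, is the iteration
\[
k_{t+1}=\mathrm{Proj}\big(k_t-\alpha(I_d-k_tk_t^T)\nabla_kf(k_t,v_t)\big),\quad
v_{t+1}=\mathrm{Proj}\big(v_t-\alpha(I_d-v_tv_t^T)\nabla_vf(k_t,v_t)\big),
\]
where $\mathrm{Proj}(x)=x/\|x\|$. The temperatures are constant during training. We say that a trajectory \emph{recovers the oracle} if it converges to $\pm(k^*,v^*)$. Let
\[
\cM=\{(k,v)\in\Omega:\ \theta=\eta=\rho=0\}.
\]
As in \cite{pd}, a property holds for a \emph{generic} initialization on $\cM$ if it holds whenever $(\kappa_0,\nu_0)$ lies outside a Lebesgue-null subset of $[-1,1]^2$. Theorem~5 of \cite{pd} states that, for fixed $\tau$ and sufficiently small $\lambda_r$ and $\alpha$, PGD on $\cR$ recovers the oracle from a generic initialization on $\cM$. Our main result, proved in Appendix~\ref{app:main}, is the following.

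\begin{theorem}\label{thm:main}
There is a constant $\bar\mu$, depending only on $\gamma$, with the following property. Let $M,N\ge1$, $\ell>0$ and $\mu_1,\mu_2\ge\bar\mu\max(1,\ell^{-2})$. Then there is $\bar\alpha>0$ such that, for all $\lambda_r,\lambda_c>0$ and all $\alpha\le\bar\alpha$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\ell\le\ell^*$;
\item[(b)] PGD on $\cR$ recovers the oracle from a generic initialization on $\cM$;
\item[(c)] PGD on $\bar\cR$ recovers the oracle from almost every initialization in $(\mathbb S^{d-1})^2$.
\end{enumerate}
In both settings, if $\ell<\ell^*$ then every successful trajectory converges at a geometric rate, and if $\cE'(\ell)>0$ then the successful initializations form a null set.
\end{theorem}

By Theorem~\ref{thm:shift}(iii), $\ell^*\to\infty$ as $\lambda_r\to0$ with $\tau$ fixed, so Theorem~\ref{thm:main} contains the theorem of \cite{pd}. Parts (i) and (ii) of Theorem~\ref{thm:shift} immediately give a dichotomy with no smallness assumption.

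\begin{corollary}\label{cor:sqrt2}
Let $\gamma\ge1$ and $N\geq2$, and take $\mu_1,\mu_2,\alpha$ as in Theorem~\ref{thm:main}. If $\lambda_c\ge\sqrt2\,\lambda_r$, then (b) and (c) hold for every $\ell>0$. If $\lambda_c<\sqrt2\,\lambda_r$, then for all large $\ell$ the oracle is recovered only from a null set of initializations, in both settings.
\end{corollary}

\textbf{Remark 1 (The temperature threshold).} Remark~3 of \cite{pd} describes a threshold $\bar\lambda$ on $\lambda_r$ as a feature that separates axial from single-axis attention. For $\tau\ge\sqrt2\max(1,\gamma^{-4})$ there is no such threshold. For $\tau<\sqrt2$ and fixed $N\geq 2$, inverting \eqref{eq:asym} shows that the best threshold is
\[
\bar\lambda\sim\frac1\ell\sqrt{\frac{2\log\ell}{\min(\tau^2,2-\tau^2)}}\qquad\text{as }\ell\to\infty .
\]
As an illustration, the experiments of \cite{pd} use $N=5$, $\tau=\gamma=1$ and $\ell=100$. The right side of \eqref{eq:asym} is about $276$ for $\lambda_r=0.01$ and about $77$ for $\lambda_r=0.03$. This agrees with their observation that $\kappa$ reaches one at $0.01$ but not at the larger values.

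\textbf{Remark 2 (One temperature for training and inference).} Proposition~3 of \cite{pd} states that $\cR(k^*,v^*)\to\epsilon^2$, the Bayes lower bound, when $\lambda_r\ell\to\infty$, $\lambda_c\ell\to\infty$ and $MN\lambda_r^2\to0$. For fixed $\gamma$ and fixed $\tau>\sqrt2$, \emph{every} such scaling eventually satisfies (a), by Theorem~\ref{thm:shift}(iii). For $\tau<\sqrt2$ and $\ell^2/(MN)\to\infty$, the choice $\lambda_r=\ell^{-1}\log^{1/4}(\ell^2/(MN))$ satisfies these limits and, by \eqref{eq:asym}, eventually satisfies (a). In both cases the trained predictor is asymptotically Bayes optimal at its training temperatures.

\subsection{Understanding the dynamics: the role of the penalty}\label{sec:pen}

Statement (c) cannot be made for $\cR$ itself, either in the regime of \cite{pd} or in the Bayes optimal regime. The next result is proved in Appendix~\ref{app:pen}. Its second part is in line with the trapped runs reported in \cite{pd}.

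\begin{proposition}\label{prop:pen}
Fix $M,N,\gamma,\tau$, and consider PGD on $\cR$ with a step size that is small enough given all other parameters.
\begin{enumerate}
\item[(i)] For fixed $\ell$ and all small $\lambda_r$, almost no initialization in $\Omega$ recovers the oracle.
\item[(ii)] For all small $\lambda_r$ and all $\ell\ge1/\lambda_r$, recovery fails on a nonempty open subset of $\Omega$.
\end{enumerate}
\end{proposition}

\section{Conclusion and discussion}

Whether axial attention learns SLR is decided by one scalar function, the oracle risk as a function of the signal strength. Its monotonicity is governed by the ratio of the inverse temperatures, with a transition at $\sqrt2$. With the penalty, the same criterion applies to an uninformed initialization.

Our results concern the population risk of the rank-one $\erf$ predictor. We have not optimized $\bar\mu$, and we do not claim that it covers the numerical weights used in \cite{pd}. The geometric rate is asymptotic and does not bound the time spent near saddle points. For $\gamma<1$ the criterion $\ell\le\ell^*$ remains exact, but when $N\lambda_r^2$ is not small we have not decided whether $\ell^*$ is finite for $\sqrt2\le\tau<\sqrt2\gamma^{-4}$. Finite samples and the softmax activation are natural next steps.

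\appendix

\section{Proofs for Section~\ref{sec:stat}}\label{app:stat}

In the appendices we write $\lambda=\lambda_r$, $c_0=2/\sqrt\pi$ and $\psi(x)=x\erf x$. Concavity of $\erf$ on $[0,\infty)$ gives
\begin{equation}\label{eq:concave}
x\erf'(x)\le\erf x\le c_0x,\qquad 0\le\psi'(x)\le2\erf x\qquad(x\ge0).
\end{equation}
If $F$ has polynomial growth, then $m\mapsto\E F(m+\gamma G)$ is real analytic. Differentiating the Gaussian density gives
\begin{equation}\label{eq:hermite}
\frac{d^j}{dm^j}\,\E F(m+\gamma G)=\gamma^{-j}\,\E\big[\mathrm{He}_j(G)F(m+\gamma G)\big],
\end{equation}
where $\mathrm{He}_1(G)=G$, $\mathrm{He}_2(G)=G^2-1,\dots$ are the Hermite polynomials.

\subsection{Proof of Lemma~\ref{lem:risk}}

By permutation symmetry we may take $(I_0,J_0)=(1,1)$. Put $Z_{ij}=X_{ij}^Tk$, so that $T=\sum w_{ij}X_{ij}^Tv$. Decomposing each token along $k$ and $k^\perp$ gives
\[
X_{11}^Tv=s+\gamma(\rho G+\zeta_{11}),\qquad X_{ij}^Tv=\rho Z_{ij}+\zeta_{ij}\quad((i,j)\neq(1,1)),\qquad Y=\gamma(\eta G+\zeta^*)+\xi .
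\]
The $\zeta$'s are centered and independent of the $Z$'s. The $\zeta_{ij}$ are independent with variance $1-\rho^2$. The variable $\zeta^*$ is correlated only with $\zeta_{11}$, with covariance $\nu-\rho\eta$. Setting $W=sU+\rho B$, we obtain
\[
\E T^2=\E W^2+(1-\rho^2)S,\qquad \E[YT]=\gamma\eta\,\E[GW]+\gamma^2(\nu-\rho\eta)u .
\]
The difference $\Sigma-VP$ does not depend on $Z_{11}$. Hence \eqref{eq:hermite} gives $\E[GU]=\gamma u'$, $\E[G^2U]=u+\gamma^2u''$ and $\E[G\Sigma]=\gamma\E[P\partial_zV]$. Therefore $\E[GW]=\gamma(\beta+\rho u)$, and \eqref{eq:risk} follows. Finally, $\E(v^T\sum X_{ij})^2=s^2+\gamma^2+MN-1$. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

We use the variables $x=\lambda Z_{11}$, $\Pi=\lambda P$ and $y=\tau(\psi(x)+\Pi)$, and denote derivatives in $x$ by a subscript. Then $Q\le c_0\Pi$ by \eqref{eq:concave}, and
\[
V=\erf y,\quad U=V\erf x,\quad V_x=c_0\tau\psi'(x)e^{-y^2},\quad U_x=c_0Ve^{-x^2}+V_x\erf x .
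\]
Put $H=\gamma^2(1-U)U_x-QVV_x$, and let $\bar H(x)$ be its expectation over $(Z_{1j})_{j\ge2}$. By \eqref{eq:E},
\begin{equation}\label{eq:H}
-\cE'(m)=2\lambda\,\E\bar H(\lambda m+\lambda\gamma G).
\end{equation}
For $x<0$ we have $U_x>0>V_x$, and so $H>0$.

\paragraph{Part (i).}
We show that $H>0$ for $x>0$ as well. Let $g=\min(1,\gamma^2)$, so that $\tau\ge\sqrt2/g^2$. We have $1-U\ge\erfc x$ and $U_x\ge V(c_0e^{-x^2}+V_x\erf x)$. Together with $Q\le c_0\Pi$, this gives
\[
\frac HV\ge gc_0e^{-x^2}\erfc x-c_0^2\psi'(x)\,(y-\tilde a)e^{-y^2},\qquad
\tilde a=\tau\Big(\psi(x)+\frac g{c_0}\erf x\,\erfc x\Big).
\]
Since $g\leq 1$ and $\tau g\ge\sqrt2/g$, we have $\tilde a\ge a_0/g$, where
\[
a_0=\sqrt2\Big(\psi(x)+\frac{\erf x\,\erfc x}{c_0}\Big)=\sqrt2\,(x-D),\qquad D=\erfc x\int_0^x(1-e^{-t^2})\,dt .
\]
Define $\Lambda(a)=\max_{y}(y-a)e^{-y^2}$ and $b(a)=1/(a+\sqrt{a^2+2})$. We use the classical bounds
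\[
c_0\,b(x)e^{-x^2}<\erfc x\le \frac{e^{-x^2}}{\sqrt\pi\,x},
\]
see \cite[7.1.13]{as}. By the lower bound, it suffices to prove
\begin{equation}\label{eq:goal}
\psi'(x)\,\Lambda(a_0/g)/g\le b(x)e^{-2x^2}.
\end{equation}

The upper bound gives $0\le D\le x^2e^{-x^2}/(3\sqrt\pi)$. Since $xe^{-x^2}\le0.43$ and $x^3e^{-x^2}\le0.41$, we get $D\le x/10$ and $4xD\le1/3$. Hence
\[
a_0\ge x,\qquad a_0^2\ge2x^2-\tfrac13,\qquad\text{and also}\qquad\psi'(x)\le\min(2c_0x,\tfrac32).
\]

\emph{Case 1: $x\le1/2$.} For all $a>0$, $a\Lambda(a)\le\max_yy^2e^{-y^2}/4=1/(4e)$. The left side of \eqref{eq:goal} is therefore at most $\psi'(x)/(4ea_0)\le c_0/(2e)<0.21$. The right side is at least $e^{-1/2}/2>0.3$.

\emph{Case 2: $x\ge1/2$.} The maximum defining $\Lambda(a)$ is attained at $y=a+b(a)$, where $2b(a)y=1$. Thus
\[
\Lambda(a)=b(a)e^{-a^2-1+b(a)^2},\qquad (a\Lambda(a))'=(b(a)-a)e^{-(a+b(a))^2}.
\]
For $a\ge1/2$ we have $b(a)\le1/2$, so $a\Lambda(a)$ is nonincreasing there. It follows that
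\[
\Lambda(a_0/g)/g\le\Lambda(a_0)\le b(x)e^{-2x^2+1/3-3/4}.
\]
Since $\frac32e^{-5/12}<1$, this proves \eqref{eq:goal}.

\paragraph{Bounds for parts (ii) and (iii).}
Here $c,C>0$ depend only on $\gamma$ and $\tau$. Write $\bar H=\bar H_+-\bar H_-$ according to the two terms of $H$, and put $\omega=2\min(1,\tau^2)$. For $x\ge1$ we have $x^2-C\le\psi^2\le x^2$, $c\le\psi'\le C$ and $V\ge c$. Thus $U_x$ is comparable to $e^{-x^2}+e^{-y^2}$, $1-U$ is comparable to $\erfc x+\erfc y$, and $VV_x$ is comparable to $e^{-y^2}$. Moreover $y\ge\tau\psi(x)$, and $y\le\tau(x+1)$ when $\Pi\le1$. Using $e^{-(t+1)^2}\le\erfc t\le e^{-t^2}$ for $t\geq0$, we get, for $x\ge1$,
\begin{equation}\label{eq:pm}
\begin{aligned}
c\,\Pp(\Pi\le1)\,e^{-\omega x^2-Cx}&\le\bar H_+(x)\le Ce^{-\omega x^2},\\
c\,\E[Q\mathbf 1_{\Pi\le1}]\,e^{-\tau^2x^2-Cx}&\le\bar H_-(x)\le Cq\,e^{-\tau^2x^2},
\end{aligned}
\end{equation}
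where we used $\E Q\le c_0^2q$. In addition, $|\bar H|\le C(1+q)$ on $\R$.

\paragraph{Part (ii).}
If $\tau<\sqrt2$, then $\omega>\tau^2$. By \eqref{eq:pm}, the continuous function $\bar H$ is negative on some half-line $[x_0,\infty)$. For $X=\lambda m+\lambda\gamma G$, the ratio
\[
\Pp(X\le x_0)\,/\,\Pp(x_0+1\le X\le x_0+2)
\]
tends to $0$ as $m\to\infty$. Since $\bar H$ is bounded, \eqref{eq:H} is negative for large $m$.

\paragraph{Part (iii).}
Let $q$ be small, and note that $\lambda^2\le q$. Since $\E\Pi\le c_0q$, we have $\Pp(\Pi\le1/2)\ge1/2$. By independence,
\[
\E[Q\mathbf 1_{\Pi\le1}]\ge(N-1)\,\E\big[\erf^2(\lambda Z_{12})\mathbf 1_{|Z_{12}|\le1}\big]\;\Pp\Big(\sum_{j\ge3}\psi(\lambda Z_{1j})\le\tfrac12\Big)\ge cq .
\]
By \eqref{eq:concave}, $Z_{1j}\,\partial V/\partial Z_{1j}\le2V$. At fixed $x$, Gaussian integration by parts then gives $\E[Z_{1j}^2V]\le3\E V$ for $j\ge2$, so $\E[QV]\le Cq\,\E V$. Therefore
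\[
\bar H(x)\ge(c-Cq)\,\E V\ge cx^2\qquad(0\le x\le1).
\]
If $\tau>\sqrt2$, then $\omega<\tau^2$, and \eqref{eq:pm} gives $\bar H>0$ on $[1,\infty)$ for small $q$. Hence $\ell^*=\infty$.

Now let $\tau<\sqrt2$, so that $\omega-\tau^2=\min(\tau^2,2-\tau^2)$. Fix $\delta\in(0,1)$ and put
\[
x_\pm=(1\pm\delta)\sqrt{\log(1/q)/(\omega-\tau^2)} .
\]
For small $q$, the preceding bounds give
\[
\bar H\ge0\ \text{ on }(-\infty,\lambda],\qquad
\bar H\ge\lambda^C\ \text{ on }[\lambda,x_-+1],\qquad
\bar H\le-\lambda^C\ \text{ on }[x_+-1,x_++1].
\]
The probability $\pi_\lambda=\Pp(\lambda\gamma|G|>1)$ is smaller than any power of $\lambda$ as $\lambda\to0$. For $0\le\lambda m\le x_-$, the expectation in \eqref{eq:H} is at least $\lambda^C\Pp(1\le\gamma G\le1/\lambda)-C\pi_\lambda>0$. For $\lambda m=x_+$, it is at most $-\lambda^C(1-\pi_\lambda)+C\pi_\lambda<0$. Thus $x_-\le\lambda\ell^*\le x_+$, which proves \eqref{eq:asym}.

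If $\tau=\sqrt2$, the same lower bound on $\lambda\ell^*$ holds with $x_-$ replaced by any fixed positive number. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this appendix, $C$ denotes a constant that depends only on $\gamma$ and may change from line to line. We take $\bar\mu$ large in terms of these constants, and set
\[
\mu=\bar\mu\max(1,\ell^{-2}),\qquad r^2=s^2+\rho^2 .
\]
For each $m$, $K$ is a quadratic form and $\beta$ is a linear form in $(s,\rho)\in\R^2$. Primes denote derivatives in $m$ at fixed $(s,\rho)$. A critical point is \emph{second-order} if its Riemannian Hessian is positive semidefinite, and is a \emph{strict saddle} otherwise.

The proof rests on four results. The first two are estimates that are uniform in $M,N,\lambda_r,\lambda_c$.

\begin{lemma}\label{lem:u}
For all $m$, we have $|m|u'\le3|u|$ and $|p|\le5|u|$. The functions $u,p$ and their first two derivatives are bounded by $C$.
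\end{lemma}

\begin{lemma}\label{lem:K}
For all $m,s,\rho$, we have $|S''|\le C$, $|S'|\le C\min(1,|m|)$, $K\ge\mu r^2/2$ and $|K'|+|K''|\le CK$.
\end{lemma}

We then locate all second-order critical points. Let $\Gamma=\{v=v^*,\ \eta=0\}\subset\cM$. On $\Gamma$, the function $\bar\cR$ equals $\cE(\ell\kappa)$ up to a constant.

\begin{proposition}\label{prop:crit}
Up to the sign change $(k,v)\mapsto(-k,-v)$, every second-order critical point of $\bar\cR$ on $\Omega$ lies in $\Gamma$, has $\kappa>0$, and satisfies $\kappa=1$ or $\cE'(\ell\kappa)=0$.
\end{proposition}

Finally, we show that $\Gamma$ is attracting near these points.

\begin{proposition}\label{prop:normal}
Consider a point of $\Gamma$ with $m>0$ at which either $\cE'(m)=0$, or $m=\ell$ and $\cE'(\ell)<0$. This point is critical for $\bar\cR$. Its Hessian is block diagonal with respect to the tangent and normal spaces of $\Gamma$, and the normal block is positive definite.
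\end{proposition}

\subsection{Proof of Lemma~\ref{lem:u}}

Let $z=Z_{11}>0$. By \eqref{eq:concave},
\[
\big(z\erf(\lambda z)+P\big)\,\partial_zV\le V\psi'(\lambda z)\le2U .
\]
It follows that
\begin{equation}\label{eq:elastic}
0\le P\,\partial_zV\le2U,\qquad 0\le z\,\partial_zU\le3U\qquad(z>0).
\end{equation}
All functions in \eqref{eq:elastic} are odd in $z$. An odd function that is nonnegative on $(0,\infty)$ has nonnegative mean under $\mathcal N(m,\gamma^2)$ when $m\ge0$. Hence, for $m\ge0$,
\begin{equation}\label{eq:mean}
0\le\E[P\partial_zV]\le2u,\qquad 0\le\E[Z_{11}\partial_zU]=mu'+\gamma^2u''\le3u .
\end{equation}
Put $\phi=3u-mu'$. Then $\phi\ge\gamma^2u''$, so $\phi'=2u'-mu''\ge-m\phi/\gamma^2$. Thus $e^{m^2/(2\gamma^2)}\phi$ is nondecreasing on $[0,\infty)$. As $\phi(0)=0$, we get $mu'\le3u$. Now \eqref{eq:mean} gives $|\gamma^2u''|\le3u$ and $|p|\le5u$. Negative $m$ follow by oddness. The last assertion follows from \eqref{eq:hermite}, since $|U|\le1$ and $|P\partial_zV|\le2$. \qed

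\subsection{Proof of Lemma~\ref{lem:K}}

Let $V^0$ and $\Sigma^0$ be the values of $V$ and $\Sigma$ at $G=0$. They are independent of $G$. By \eqref{eq:elastic},
\begin{equation}\label{eq:lip}
|\Sigma-\Sigma^0|=P|V-V^0|\le2\gamma|G|.
\end{equation}

\paragraph{Bounds on $S$.}
We have $S=\gamma^2\E U^2+\E[V^2Q]+\mathrm{const}$. The first term has bounded derivatives by \eqref{eq:hermite}. For $j=1,2$, the $j$-th derivative of the second term is $\gamma^{-j}\E[\mathrm{He}_j(G)(V^2-(V^0)^2)Q]$. By \eqref{eq:lip},
\[
|V^2-(V^0)^2|\,Q\le12\gamma|G|+(Q-3P)_+ .
\]
Lemma~\ref{lem:QP} now gives $|S'|,|S''|\le C$. Since $S'(0)=0$, we also have $|S'|\le C|m|$.

\paragraph{Lower bound on $K$.}
With the other variables fixed, $|w_{ij}|$ is a nondecreasing function of $|Z_{ij}|$. Moreover $w_{ij}Z_{ij}=|w_{ij}||Z_{ij}|$. For $(i,j)\ne(1,1)$ we have $\E|Z_{ij}|\ge2/3$, so Chebyshev's association inequality gives
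\[
\E w_{ij}^2\le\E|w_{ij}|\le\tfrac32\E[w_{ij}Z_{ij}].
\]
Hence $S\le\gamma^2+\frac32\E\Sigma$. With $W=sU+\rho B$, we have $|\rho|\E\Sigma\le(\E W^2)^{1/2}+Cr$. Therefore $\rho^2S\le\frac12\E W^2+Cr^2$, and for large $\bar\mu$,
\begin{equation}\label{eq:Klow}
K\ge\tfrac12\E W^2+\tfrac\mu2r^2 .
\end{equation}

\paragraph{Derivatives of $K$.}
At fixed $(Z_{ij})$, the variable $W=sU+\rho(Z_{11}-m)U+\rho\Sigma$ is affine in $m$ with slope $-\rho U$. Differentiating $W^2$ and the density of $Z_{11}$, we see that the first two derivatives of $\E W^2$ are bounded by $C\E[W^2(1+G^2)]+Cr^2$. By \eqref{eq:lip}, $|W-\rho\Sigma^0|\le Cr(1+|G|)$. Since $\Sigma^0$ is independent of $G$,
\[
\E[W^2(1+G^2)]\le C\E(\rho\Sigma^0)^2+Cr^2\le C\E W^2+Cr^2 .
\]
The penalty does not depend on $m$, so the bounds on $S$ and \eqref{eq:Klow} give $|K'|+|K''|\le CK$. \qed

\subsection{Proof of Proposition~\ref{prop:crit}}

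Let $(k,v)$ be a second-order critical point. Put $h=uv+\beta k$ and $\chi=h^Tv^*$. Up to a constant,
\begin{equation}\label{eq:f}
\bar\cR=S+K-2\gamma^2h^Tv^* .
\end{equation}
If a rotation $O$ fixes $k^*$, then replacing $(k,v)$ by $(O^Tk,O^Tv)$ has the same effect on \eqref{eq:f} as replacing $v^*$ by $Ov^*$. So for any unit vector $n\perp k^*,v^*$, we may use
\[
v^*(b)=\cos b\;v^*+\sin b\;n
\]
as a variation, alone or together with a variation of $(k,v)$. Stationarity in $b$ gives
\begin{equation}\label{eq:span}
h\in\spn(k^*,v^*).
\end{equation}

\paragraph{Step 1. A second-order inequality.}
We claim that
\begin{equation}\label{eq:star}
\chi\ge0,\qquad K\le\gamma^2\chi,\qquad \chi K\le\gamma^2(\chi^2-u^2).
\end{equation}
Suppose first that $k,v,k^*,v^*$ are linearly dependent. Since $d\ge4$, some unit vector $n$ is orthogonal to all four. Replace $v$ by $\cos a\;v+\sin a\;n$ and $v^*$ by $v^*(b)$. Then \eqref{eq:f} becomes
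\[
S+K\cos^2a-2\gamma^2(\chi\cos a\cos b+u\sin a\sin b).
\]
Its Hessian at $a=b=0$ is
\[
2\begin{pmatrix}\gamma^2\chi-K&-\gamma^2u\\-\gamma^2u&\gamma^2\chi\end{pmatrix}.
\]
This matrix is positive semidefinite, which is \eqref{eq:star}.

If the four vectors are independent, then \eqref{eq:span} forces $u=\beta=\chi=0$. The Euclidean gradient of \eqref{eq:f} in $v$ then lies in $\spn(k,k^*)$. By stationarity it is parallel to $v$, so it vanishes. Its inner product with $v$ is $2K-2\gamma^2\chi$. Hence $K=0$, and \eqref{eq:star} holds again.

\paragraph{Step 2. Localization.}
Suppose, for a contradiction, that $r>0$ or $m=0$. We show that
\begin{equation}\label{eq:small}
\chi\le Cu'^2/\mu,\qquad |m|+r+K\le Cu'/\mu .
\end{equation}
If $r=m=0$, the left sides vanish. Let $r>0$. By \eqref{eq:star}, $u^2\le|u|\le\chi$. We also have $\chi^2\le\|h\|^2=u^2+2u\beta\rho+\beta^2$, and $|\beta|\le(u'+5|u|)r$ by Lemma~\ref{lem:u}. Thus
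\[
\tfrac\mu2r^2\chi\le\chi K\le\gamma^2\big(2|u\beta\rho|+\beta^2\big)\le Cr^2(\chi+u'^2).
\]
For large $\bar\mu$ this gives the first bound in \eqref{eq:small}. The second follows from $\mu r^2/2\le K\le\gamma^2\chi$, $|m|\le3\chi/u'$ and $u'\le C$.

\paragraph{Step 3. A direction of negative curvature.}
Put $\delta=1/\bar\mu$, so that $1/\mu\le\delta\min(1,\ell,\ell^2)$. By \eqref{eq:small}, $|\kappa|,|\theta|,|\rho|\le C\delta$. Let $n_0$ be the projection of $k^*$ on $\{k,v\}^\perp$, rescaled to have norm $\sqrt{1-\rho^2}$. For small $\delta$ it is well defined and $n_0^Tk^*\ge1/2$. Keep $v$ fixed and move $k$ along the curve
\[
k(a)=\rho v+\cos a\,(k-\rho v)+\sin a\;n_0\ \in\ \mathbb S^{d-1}.
\]
This leaves $s$ and $\rho$ unchanged. With dots denoting derivatives at $a=0$,
\[
\ell/2\le\dot m\le\ell,\qquad |\ddot m|=|\rho s-m|\le C\ell^2 .
\]
Let $\Phi(a)$ and $h(a)$ be the values of $S+K$ and $h$ along the curve. Lemma~\ref{lem:K} and \eqref{eq:small} give
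\[
|\dot\Phi|\le C\ell(|m|+K)\le C\delta\ell u',\qquad|\ddot\Phi|\le C\ell^2 .
\]
Next,
\begin{align*}
\dot h&=\dot m(u'v+\beta'k)+\beta n_0,\\
\ddot h&=\dot m^2(u''v+\beta''k)+\ddot m(u'v+\beta'k)+2\dot m\beta'n_0-\beta(k-\rho v).
\end{align*}
Since $|\beta|+|\beta'|+|\beta''|\le Cr\le Cu'/\mu$, we obtain
\begin{equation}\label{eq:hdot}
\|\dot h-\dot mu'v\|\le C\delta\ell u',\qquad\|\ddot h\|\le C\ell^2 .
\end{equation}
In particular, $\|\dot h\|\ge(\frac12-C\delta)\ell u'$.

We now bound each component of $\dot h$ from above. For a unit vector $n\perp k^*,v^*$, the function $F(a,b)=\Phi(a)-2\gamma^2h(a)^Tv^*(b)$ has a second-order critical point at the origin.
\begin{itemize}
\item By \eqref{eq:hdot} and $|\theta|\le C\delta$, we have $|\dot h^Tk^*|\le C\delta\ell u'$.
\item Since $F_a=0$, we have $|\dot h^Tv^*|=|\dot\Phi|/(2\gamma^2)\le C\delta\ell u'$.
\item Since $F_{ab}^2\le F_{aa}F_{bb}$ and $F_{bb}=2\gamma^2\chi$, we have $(\dot h^Tn)^2\le C\ell^2\chi\le C\delta\ell^2u'^2$.
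\end{itemize}
As $n$ is arbitrary, $\|\dot h\|\le C\sqrt\delta\,\ell u'$. Since $u'>0$, this contradicts the lower bound when $\bar\mu$ is large.

\paragraph{Step 4. Conclusion.}
We have shown that $s=\rho=0$ and $m\ne0$. After a sign change, $m>0$. Then $h=uv$ with $u>0$. By \eqref{eq:span}, $\theta=0$ and $\chi\ge0$, we get $v=v^*$, and so $\eta=\rho=0$. The point therefore lies in $\Gamma$. Stationarity along the sphere $\Gamma$ gives $(1-\kappa^2)\cE'(\ell\kappa)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:normal}}

Let $J=I_d-2v^*v^{*T}$. The isometry $(k,v)\mapsto(Jk,-Jv)$ preserves $\kappa,\nu$ and changes the signs of $\theta,\eta,\rho$, so it preserves $\bar\cR$. It fixes $\Gamma$ pointwise and acts as $-1$ on the normal spaces. Hence the gradient is tangent to $\Gamma$, the point is critical, and the Hessian is block diagonal.

A normal vector has the form $(\sigma v^*,z)$ with $\sigma\in\R$ and $z\perp v^*$. Up to a constant,
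\[
\bar\cR=\cE(m)+2\gamma^2u(1-\nu)+K-2\gamma^2\eta\beta .
\]
Expanding along the geodesic in this direction, we find that half the Hessian form is
\begin{equation}\label{eq:form}
-\tfrac12m\cE'(m)\sigma^2+\gamma^2u\|z\|^2+K-2\gamma^2\sigma\beta,
\end{equation}
where $K,\beta,r$ are now evaluated at $s=\ell z^Tk^*$ and $\rho=\sigma+z^Tk$. The first term is nonnegative. Since $|\sigma|\le r+\|z\|$, Lemma~\ref{lem:u} gives
\[
2|\sigma\beta|\le2r|\beta|+\frac u2\|z\|^2+\frac{2\beta^2}u\le\frac u2\|z\|^2+Cr^2\Big(1+\frac{u'}m\Big).
\]
If $m=\ell$, then $u'/m\le C/\ell$. If $\cE'(m)=0$, then $u'=S'/(2\gamma^2)\le Cm$. In both cases, for large $\bar\mu$, \eqref{eq:form} is at least $\gamma^2u\|z\|^2/2+\mu r^2/4$. This vanishes only if $z=0$ and $\sigma=0$. \qed

\subsection{Final details}

Formula \eqref{eq:risk} extends $\cR$ and $\bar\cR$ to analytic functions on $\R^{2d}$. By \eqref{eq:hermite} and $|w_{ij}|\le1$, their derivatives on bounded sets are bounded independently of the temperatures. So Lemma~\ref{lem:pgd} provides a bound $\bar\alpha$ that does not depend on the temperatures. We also choose $\bar\alpha$ so that $\bar\alpha\|\mathrm{Hess}\,\bar\cR\|<1$ on $\Omega$. At a critical point, the differential of the PGD map is $I-\alpha\,\mathrm{Hess}\,\bar\cR$.

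\paragraph{(a) implies (c).}
If $\ell\le\ell^*$, then $\cE'$ has no zero in $(0,\ell)$. By Proposition~\ref{prop:crit}, every critical point other than $\pm(k^*,v^*)$ is a strict saddle. Lemma~\ref{lem:pgd} gives (c).

\paragraph{(a) implies (b).}
Every point of $\cM$ lies on a torus
\[
k=\sin a\;k^*+\cos a\;e_1,\qquad v=\sin b\;v^*+\cos b\;e_2,
\]
with $k^*,v^*,e_1,e_2$ orthonormal. The terms of $\cR$ and $\bar\cR$ that involve $(\theta,\eta,\rho)$ are quadratic in these variables, so their gradients vanish on $\cM$. Hence PGD on $\cR$ and PGD on $\bar\cR$ coincide on $\cM$ and preserve the torus. On the torus, they are PGD for
\[
F(a,b)=S(\ell\sin a)-2\gamma^2u(\ell\sin a)\sin b .
\]
At a critical point with $\kappa=0$, the equation $F_a=0$ gives $\nu=0$. Then $F_{bb}=0\ne F_{ab}$, so the point is a strict saddle. At a second-order critical point with $\kappa\ne0$, the conditions in $b$ give $\nu=\operatorname{sign}\kappa$. Then $F_a=0$ gives $(1-\kappa^2)\cE'(\ell|\kappa|)=0$, which under (a) forces $|\kappa|=1$. We apply Lemma~\ref{lem:pgd} on the torus. Since $(a,b)\mapsto(\kappa,\nu)$ maps null sets to null sets, (b) follows.

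\paragraph{The rate and the null sets.}
At $(k^*,v^*)$, the tangential block of the Hessian is $-\ell\cE'(\ell)I$. If $\ell<\ell^*$, Proposition~\ref{prop:normal} shows that the whole Hessian is positive definite. The PGD map is then a contraction near $\pm(k^*,v^*)$, which gives the geometric rate. If $\cE'(\ell)>0$, the points $\pm(k^*,v^*)$ are strict saddles both on $\Omega$ and on the torus, and Lemma~\ref{lem:pgd} shows that they attract only a null set.

\paragraph{If (a) fails, then (b) and (c) fail.}
Let $\kappa^*=\ell^*/\ell\in(0,1)$. Put $\Delta=\kappa^*-\kappa$, and let $D$ be the distance to $\Gamma$. On the invariant set $\Gamma$, PGD acts on $\Delta$ through a smooth map $\varphi$ with $\varphi(0)=0$. Since $\cE'<0$ on $[0,\ell^*)$, we have
\[
\varphi'(0)=1-\alpha\ell^2(1-\kappa^{*2})\cE''(\ell^*)\in(0,1],
\]
and $0\le\varphi(\Delta)\le\Delta$ for small $\Delta\ge0$.

By Proposition~\ref{prop:normal}, the differential of the PGD map for $\bar\cR$ strictly contracts the normal spaces along the compact set $\Gamma\cap\{\Delta=0\}$. By continuity, it also does so at nearby points of $\Gamma$. Expanding the map at the point of $\Gamma$ nearest to the current iterate, we find $\vartheta\in(0,1)$, $C_1\ge1$ and $\delta\in(0,1-\kappa^*)$, which may depend on all parameters, such that
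\[
D_{t+1}\le\vartheta D_t,\qquad|\Delta_{t+1}-\varphi(\Delta_t)|\le C_1D_t\qquad\text{whenever }|\Delta_t|,D_t\le\delta .
\]
Let $A=2C_1/(1-\vartheta)$, and start in the open set $\mathcal O=\{AD<\Delta<\delta/2\}$, after shrinking $\delta$ as follows.
\begin{itemize}
\item If $\varphi'(0)<1$, we arrange that $|\varphi(\Delta)|\le|\Delta|$ on $[-\delta,\delta]$.
\item If $\varphi'(0)=1$, we arrange that $\frac{1+\vartheta}2\Delta\le\varphi(\Delta)\le\Delta$ on $[0,\delta]$. Then $AD_t<\Delta_t\le\delta$ implies $\Delta_{t+1}\ge\vartheta\Delta_t>AD_{t+1}$.
\end{itemize}
In both cases, induction gives $|\Delta_{t+1}|\le|\Delta_t|+C_1D_t$ and
\[
|\Delta_t|\le\Delta_0+\frac{C_1D_0}{1-\vartheta}<\delta\qquad\text{for all }t .
\]
So no trajectory started in $\mathcal O$ recovers the oracle. The set $\mathcal O$ is open and meets $\Gamma$. On $\cM$, the distance $D$ depends only on $\nu$, so $\mathcal O\cap\cM$ corresponds to a set of $(\kappa_0,\nu_0)$ of positive measure. Thus (b) and (c) both fail. \qed

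\section{Proof of Proposition~\ref{prop:pen}}\label{app:pen}

Here constants depend on $M,N,\gamma,\tau$. Put $c_1=\tau c_0^3$. As $\lambda\to0$, the ratio $w_{ij}/(c_1\lambda^3)$ converges to $Z_{ij}\sum_{j'}Z_{ij'}^2$. By \eqref{eq:concave}, it is dominated by the absolute value of this limit.

\paragraph{Part (i).}
Let $n=3\gamma^2+N-1$. By \eqref{eq:hermite} and dominated convergence,
\[
\frac{(u,\ u',\ p)}{c_1\lambda^3}\to(m^3+nm,\ 3m^2+n,\ 2nm).
\]
Meanwhile $S$, the coefficients of $K_0$, and their derivatives are $O(\lambda^6)$. Consider the curve $k=\cos a\;k^*+\sin a\;v^*$, $v=\cos a\;v^*+\sin a\;k^*$. Along it, the coefficient of $a^2$ in \eqref{eq:risk} is
\[
-\gamma^2\big(\ell u'(\ell)-u(\ell)+4p(\ell)\big)+O(\lambda^6)=-2\gamma^2c_1\lambda^3\big(\ell^3+4n\ell+o(1)\big)<0 .
\]
The critical points $\pm(k^*,v^*)$ are therefore strict saddles of $\cR$, and Lemma~\ref{lem:pgd} applies.

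\paragraph{Part (ii).}
Let $1\le|m|\le1/\lambda$. The domination above gives $\E U^2+\E B^2+S\le C\lambda^6m^6$. For $|z|\le2/\lambda$ we have $\partial_zU\ge\lambda V\erf'(\lambda z)\ge c\lambda^3z^2$, so $u'\ge c\lambda^3m^2$. Write $\cR_0=\cR-\epsilon^2-\gamma^2$. Using $|p|\le5|u|$ in \eqref{eq:risk}, we get
\[
\tfrac12s^2u^2-2\gamma^2|s|u'-C\lambda^3|m|^3\ \le\ \cR_0\ \le\ Cs^2\lambda^6m^6-2\gamma^2\eta su'+C\lambda^3|m|^3 .
\]
We minimize the left side in $s$ and use $u'/|u|\le3/|m|$. This gives $\cR_0\ge-C(m^{-2}+\lambda^3|m|^3)$. Hence $\cR_0\ge-C\lambda^{6/5}$ on the band $\lambda^{-3/5}\le|m|\le2\lambda^{-3/5}$.

Now take $k=\kappa k^*+\sqrt{1-\kappa^2}\,v^*$ with $m=\lambda^{-1/2}$, and any $v$ with $s=\delta/\lambda$, where $\delta\in(0,1)$ is a small constant. This is possible because $\ell\ge1/\lambda$. The upper bound gives
\[
\cR_0\le C\delta^2\lambda-c\delta\lambda+C\lambda^{3/2}\le-c'\lambda
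\]
for some $c'>0$. For small $\lambda$, a neighborhood of this point therefore has lower risk than every point of the band. For small $\alpha$, PGD does not increase the risk and cannot jump over the band. Trajectories from this neighborhood keep $|m|<\lambda^{-3/5}<\ell$. \qed

\section{Technical lemmas}

\begin{lemma}\label{lem:QP}
For all $N$ and $\lambda$, $\E(Q-3P)_+\le5$.
\end{lemma}

\begin{proof}
We may assume $N\ge2$. The variable $Q-3P$ is a sum of $N-1$ independent copies of $\Xi=A^2-3|Z|A$, where $Z$ is standard normal and $A=|\erf(\lambda Z)|$. Chebyshev's association inequality gives $\E[|Z|A]\ge\frac23\E A$, so $\E\Xi\le-\E A$. Gaussian integration by parts and \eqref{eq:concave} give $\E[Z^2A]\le2\E A$, so $\E\Xi^2\le\E[A+9Z^2A]\le19\E A$. Thus $Q-3P$ has mean $-a<0$ and variance at most $19a$. We conclude with the inequality $x_+\le(x+a)^2/(4a)$.
\end{proof}

\begin{lemma}\label{lem:pgd}
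Let $f$ be real analytic on $\R^n\times\R^n$, with $n\ge2$, and run PGD on $(\mathbb S^{n-1})^2$. There is $\bar\alpha>0$, depending only on a bound for the first two derivatives of $f$ on the product of the unit balls, such that the following holds for $\alpha\le\bar\alpha$. The value of $f$ does not increase, every trajectory converges to a critical point, and the initializations that converge to a strict saddle form a null set.
\end{lemma}

\begin{proof}
Write $x_t=(k_t,v_t)$, and let $g_t$ be the Riemannian gradient at $x_t$. We have $\|x_{t+1}-x_t\|\le\alpha\|g_t\|$ and $x_{t+1}-x_t=-\alpha g_t+O(\alpha^2\|g_t\|^2)$. For small $\alpha$, Taylor's formula gives
\begin{equation}\label{eq:descent}
f(x_t)-f(x_{t+1})\ge\tfrac\alpha2\|g_t\|^2\ge\tfrac12\|g_t\|\,\|x_{t+1}-x_t\| .
\end{equation}
In particular $g_t\to0$. Consider the analytic function
\[
\tilde f=f-\tfrac12(\|k\|^2-1)\,k^T\nabla_kf-\tfrac12(\|v\|^2-1)\,v^T\nabla_vf .
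\]
It equals $f$ on the product of spheres, and $\nabla\tilde f(x_t)=g_t$. Theorem~3.2 of \cite{absil} states that a bounded sequence converges if, for an analytic $\tilde f$ and some $\sigma>0$,
\[
\tilde f(x_t)-\tilde f(x_{t+1})\ge\sigma\|\nabla\tilde f(x_t)\|\,\|x_{t+1}-x_t\|,
\]
and if $\tilde f(x_{t+1})=\tilde f(x_t)$ implies $x_{t+1}=x_t$. Both conditions follow from \eqref{eq:descent}.

For the last claim we use \cite[Theorem~2]{lee}; see also \cite[Theorem~2]{musat}. It concerns a $C^1$ self-map of a manifold whose differential is everywhere invertible. It states that only a null set of points converge to fixed points at which the differential has an eigenvalue of modulus greater than one. The PGD map is within $O(\alpha)$ of the identity in $C^1$, so its differential is invertible for small $\alpha$. At a strict saddle, this differential is $I-\alpha\,\mathrm{Hess}f$, which has an eigenvalue greater than one.
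\end{proof}

\end{document}
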